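# When Does the ELBO Guarantee the Robustness of Variational Autoencoders?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing robustness margins for Variational Autoencoders (VAEs) rely on the smoothness of their networks. We ask whether a margin follows from optimizing the $\beta$-VAE objective well, and find that the answer depends on how the optimal distortion of the data varies with $\beta$. If it is nearly constant between $\beta/\kappa$ and $\kappa\beta$, then every nearly optimal VAE that uses its tempered posterior has an $r$-robustness margin of at least about $(\frac12-\frac1\kappa)r$ at most inputs. This holds in every dimension and for arbitrary decoders. The slope $\frac12-\frac1\kappa$ is sharp, so a range of $\beta$ yields a guarantee exactly when its endpoints differ by a factor of more than four. For amortized encoders we bound the damage of any attack, with one extra term for the amortization gap. Finally, we prove a converse for every data distribution: wherever the distortion rises quickly, some VAE within one bit of optimal is fragile.

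## 1 Introduction

Variational Autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) can be attacked. A small change to the input can produce a very different reconstruction (Tabacof et al., 2016; Kos et al., 2018). Stronger regularization of the latent space often helps (Willetts et al., 2021), and so does more accurate inference at test time (Kuzina et al., 2022).

Camuto et al. (2021) gave this subject a formal language by introducing $r$-robustness and its margin. They proved two theorems. The first bounds the margin, to first order, through the variance and Jacobian of a Gaussian encoder. The second identifies the optimal encoder of a $\beta$-VAE as a tempered posterior.

These results leave open what margin the tempered posterior itself has. It can be multimodal, and its reconstruction can switch abruptly between distant modes. Does training the decoder to optimality move these switches away from the data? Can one tell that a VAE is robust by looking only at values of the evidence lower bound (ELBO)?

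We show that three values suffice: the model's own loss at $\beta$, and the optimal losses at two parameters $a<\beta<b$ with $b>4a$. Informally, a successful small attack provides a second, nearly optimal way to encode the data. Two such encodings can be combined into a finer one and into a coarser one. If they disagree, then the finer one improves on the model at $a$, or the coarser one improves on it at $b$.

We make three contributions. We derive a dimension-free margin that needs no smoothness assumption. We prove that its slope and the factor four are optimal, using datasets on which increasing $\beta$ destroys the robustness of the globally optimal VAE. We then characterize, up to constants, the data distributions on which all nearly optimal VAEs with tempered posteriors are robust.

## 2 Background

### 2.1 $\beta$-VAEs

Let $X\sim p_{\mathcal D}$ take values in $\mathbb R^d$, with $\mathbb E\|X\|^2<\infty$. The distribution may be empirical. Norms are Euclidean, and $\|U\|_{L^2}^2=\mathbb E\|U\|^2$.

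A VAE consists of a prior $p$ on a standard Borel space, a measurable decoder mean $g$, and an encoder $q_x=q(\cdot\mid x)$ defined for every $x\in\mathbb R^d$. We use an isotropic Gaussian likelihood and absorb its fixed variance into $\beta$. Up to constants, the negative $\beta$-ELBO (Higgins et al., 2017) is then

$$
\ell_\beta(x,q)=\mathbb E_{z\sim q}\|x-g(z)\|^2+\beta\,\mathrm{KL}(q\|p),\qquad L=\mathbb E\,\ell_\beta(X,q_X).
$$

We assume that the loss $L$ is finite. The *tempered posterior* is $q_x^*(dz)=e^{-\|x-g(z)\|^2/\beta}p(dz)/Z(x)$. It is the optimal encoder (Camuto et al., 2021, Theorem 2), because

$$
\ell_\beta(x,q)=-\beta\log Z(x)+\beta\,\mathrm{KL}(q\|q_x^*). \tag{1}
$$

We call a VAE *exact* if $q_x=q^*_x$ for all $x$. Its loss and reconstructions then depend only on the law of $g(z)$ under $p$, so its prior can always be taken to be standard Gaussian.

For an encoder with values in a family $\mathcal Q$, such as the diagonal Gaussians, the *amortization gap* (Cremer et al., 2018) is

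$$
\Gamma(x)=\ell_\beta(x,q_x)-\inf_{q\in\mathcal Q}\ell_\beta(x,q).
$$

It vanishes for exact VAEs and for encoders that optimize over $\mathcal Q$ at each input.

### 2.2 Attacks and Robustness Margins

Fix a reference reconstruction $c(x)$. Camuto et al. take $c(x)=g(\mu(x))$, where $\mu(x)$ is the encoder mean. Our guarantees allow any choice. The *margin* and the *clean radius* are

$$
\begin{aligned}
R^r_{\mathcal X}(x)&=\inf\{\|\delta\|:\ q_{x+\delta}(\|g(z)-c(x)\|\le r)\le \tfrac12\},\\
r_0(x)&=\inf\{r:\ q_x(\|g(z)-c(x)\|\le r)>\tfrac12\}.
\end{aligned}
$$

Here the perturbation acts on the whole encoder.

An *attack* is a measurable map $\delta:\mathbb R^d\to\mathbb R^d$ of finite *size* $\|\delta\|_{L^2}=\|\delta(X)\|_{L^2}$. Its *damage* is

$$
\mathrm{Dam}(\delta)=\|g(z')-g(z)\|_{L^2},
$$

where $z\sim q_X$ and $z'\sim q_{X+\delta(X)}$ are independent given $X$.

The closest earlier guarantees depend on smoothness. The margin of Camuto et al. scales inversely with the encoder Jacobian. Barrett et al. (2022) remove the first-order approximation and certify all inputs, with a slope in $r$ that is inversely proportional to the product of the Lipschitz constants of the encoder mean and the decoder. Kuzina et al. (2022) analyze sampling from the true posterior, but their total variation bound is asymptotic in the size of the perturbation.

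### 2.3 Rate and Distortion

Training an unrestricted $\beta$-VAE is a rate-distortion problem (Alemi et al., 2018; Yang and Mandt, 2022). A *code* is a square-integrable random vector $Y\in\mathbb R^d$ with $I(X;Y)<\infty$. For $t>0$, put

$$
L_t(Y)=\mathbb E\|X-Y\|^2+t\,I(X;Y),\qquad F(t)=\inf_Y L_t(Y).
$$

We use the following standard facts. The function $F$ is concave. The reconstruction $Y=g(z)$ of any VAE satisfies $L_\beta(Y)\le L$, by data processing and the variational bound on mutual information. The infimum is attained, by tightness and lower semicontinuity. An optimal code satisfies $\mathbb E[X\mid Y]=Y$. By (1), it is the reconstruction of the exact VAE whose prior is the law of $Y$ and whose decoder is the identity.

Fix an optimal code for each $t$, with distortion $D(t)$ and mutual information $I(t)$. Comparing the codes at $t_1<t_2$ gives

$$
0\le t_1\big(I(t_1)-I(t_2)\big)\le D(t_2)-D(t_1)\le t_2\big(I(t_1)-I(t_2)\big). \tag{2}
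$$

Reading structure from a cost curve is an established idea in clustering. Rose (1994) studies phase transitions as $t$ varies. Srivastava et al. (2019) select clusterings that persist over a long range of $\log t$. Ostrovsky et al. (2006) show that a sharp elbow in the $k$-means cost forces nearly optimal clusterings to agree, while Le Gouic and Paris (2018) derive such stability from an assumed margin. Proposition 1 below is in this spirit, but it covers arbitrary stochastic codes, and we use it to derive a margin.

## 3 Robustness of Well-Trained VAEs

### 3.1 A Metric Built from ELBO Values

We measure how far a model's loss lies above a chord of $F$.

**Definition 3.1.** For $0<a<\beta<b$, the *chord gap* of a VAE on the window $[a,b]$ is

$$
H=L-\frac{(b-\beta)F(a)+(\beta-a)F(b)}{b-a}.
$$

Appendix A shows that

$$
0\le H\le \big(L-F(\beta)\big)+\big(D(b)-D(a)\big). \tag{3}
$$

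The first term is the model's suboptimality, and the second depends only on the data. Any lower bounds on $F(a)$ and $F(b)$, such as the dual bounds of Csiszár (1974) that Yang and Mandt (2022) estimate from samples, also give an upper bound on $H$.

The chord gap can be far smaller than the reconstruction error. For Gaussian data with covariance eigenvalues $v_i$, reverse water-filling gives $D(t)=\sum_i\min(v_i,t/2)$. Directions with $v_i\le a/2$ therefore contribute nothing to $D(b)-D(a)$, however many there are.

Until Proposition 2, we use the window $[\beta/\kappa,\kappa\beta]$ with $\kappa>2$, and write

$$
\lambda_\kappa=\frac12-\frac1\kappa .
$$

### 3.2 Nearly Optimal VAEs Agree

To see where the factor four comes from, take two optimal codes with the same rate and distortion, at distance $\Delta$ in $L^2$. Suppose that each carries $h$ nats about $X$ that the other lacks.

Averaging them lowers the distortion by $\Delta^2/4$ and costs at most $h$ nats. This is worthwhile when $t<\Delta^2/(4h)$. Resampling one code from the other saves at least $h$ nats and raises the distortion by $\Delta^2$. This is worthwhile when $t>\Delta^2/h$. So two codes that disagree cannot stay optimal while $t$ changes by more than a factor of four. The next result makes this quantitative.

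**Proposition 1.** *Consider a VAE with loss $L$ and chord gap $H$, and any second VAE with loss $L'$ at the same $\beta$. Their reconstructions $Y$ and $Y'$, drawn independently given $X$, satisfy*

$$
2\lambda_\kappa\big(\|Y'-Y\|_{L^2}-\sqrt H\big)_+^2\le L'-L+(\kappa+1)H. \tag{4}
$$

We prove this in Appendix A. The two models need not share a latent space or a decoder.

### 3.3 Bounding the Damage

An attack defines a second encoder for the clean data, namely $x\mapsto q_{x+\delta(x)}$. Apart from the amortization gap, its extra loss is at most twice the size of the attack times the damage. By (4), that extra loss must grow quadratically with the damage. Comparing the two gives our first theorem.

**Theorem 1.** *Consider any VAE and any attack with $\mathbb E\,\Gamma(X+\delta(X))\le\gamma<\infty$. Then*

$$
\mathrm{Dam}(\delta)\le\frac{\|\delta\|_{L^2}}{\lambda_\kappa}+B,\qquad B^2=\frac{2\big((\kappa+1)H+\gamma\big)}{\lambda_\kappa}.
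$$

*Suppose also that $\|\delta(x)\|\le\varepsilon$ for all $x$, and let $r>\sqrt2\,\varepsilon/\lambda_\kappa$. Then the inputs at which $\mathbb P(\|g(z')-g(z)\|\le r\mid X=x)\le\frac12$ have probability at most $B^2/(r/\sqrt2-\varepsilon/\lambda_\kappa)^2$.*

The proof is in Appendix B. For $\kappa=4$ the bound reads

$$
\mathrm{Dam}(\delta)\le4\|\delta\|_{L^2}+\sqrt{40H+8\gamma}. \tag{5}
$$

This applies to ordinary Gaussian encoders, with both mean and variance attacked. By (3), a small attack can do great damage for only three reasons: the model is far from optimal, the amortization gap is large at the attacked inputs, or the optimal distortion rises substantially across the window.

### 3.4 Bounding the Margin

For exact VAEs we can also remove the factor $\sqrt2$ and treat all radii at once. The idea is to condition the attacked posterior on the event that the attack succeeds, which costs only a constant number of nats.

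**Theorem 2.** *Consider an exact VAE and let $0<\lambda<\lambda_\kappa$. There is a function $\rho:\mathbb R^d\to[0,\infty]$ such that, for every $x$ and $r$,*

$$
R^r_{\mathcal X}(x)\ge\lambda\big(r-r_0(x)-\rho(x)\big),\qquad
\mathbb E\rho(X)^2\le\frac{6\lambda_\kappa\big((\kappa+1)H+\beta\log3\big)}{\lambda_\kappa^2-\lambda^2}.
$$

The proof is in Appendix B. By Markov's inequality, $\rho(x)$ is at most of order $\sqrt{H+\beta}$ at most inputs. Beyond this offset and the clean radius, the margin grows linearly in $r$. The constants involve neither the dimension nor the decoder, which may be discontinuous.

The window need not be centered at $\beta$.

**Proposition 2.** *Let $0<a<\beta<b$ with $b>4a$, and let $H$ be the chord gap on $[a,b]$. Put $\kappa=\sqrt{b/a}$ and $M=(b-a)/\min(\beta-a,b-\beta)$. Then Theorems 1 and 2 hold with $\lambda_\kappa/M$ in place of $\lambda_\kappa$ and $MH$ in place of $H$.*

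## 4 Tightness of the Bounds

We now show that neither the slope nor the factor four can be improved, even for globally optimal models. Our data have independent coordinates. Each coordinate has two large clusters, with rare points between them. The rare points are too few to merit their own reconstructions, but the dimension is so high that almost every input has a rare coordinate to attack.

**Theorem 3.** *Let $0<a<b$ and $\lambda>\max\big(0,\frac12-\sqrt{a/b}\big)$. There is a sequence of finitely supported data distributions with $D(b)-D(a)\to0$, and radii $r_n\to\infty$, such that the following hold.*

1. *For each $\beta\in[a,b]$ there is an exact VAE with a standard Gaussian prior and $L=F(\beta)$ for which, with $c(x)=g(\mu(x))$,*
$$
\mathbb P\big(r_0(X)=0\ \text{ and }\ R^{r_n}_{\mathcal X}(X)\le\lambda r_n\big)\to1 .
$$
*Moreover, some attack of size at most $\lambda r_n$ has damage at least $(1-o(1))r_n$.*

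2. *There is a fixed $\beta_0<a$ at which every optimal exact VAE satisfies $\mathrm{Dam}(\delta)\le4\|\delta\|_{L^2}+o(1)$, uniformly over attacks.*

The proof is in Appendix C. In part 1, the chord gap tends to zero and $\beta$ is fixed while $r_n\to\infty$. For a centered window we have $\sqrt{a/b}=1/\kappa$. Thus no slope larger than $\lambda_\kappa$ is possible in Theorem 1 or 2, whatever constant multiplies the offset. If $b\le4a$, no positive slope is possible.

Camuto et al. (2021) observed that margins grow with $\beta$ until sampling noise breaks $r$-robustness on clean inputs. Theorem 3, with $b=4a$ and $\lambda$ small, exhibits a different failure. Raising the parameter from $\beta_0$ to $\beta$ makes the optimal model arbitrarily fragile, although its clean reconstructions are almost deterministic.

## 5 Fragility of Nearly Optimal VAEs

Theorem 3 concerns particular datasets. We next show that the rise in distortion is the right quantity for every dataset. Fix $\Lambda\ge6$ and define the *fragility* of the data by

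$$
\Psi(\beta)=\sup\big\{\mathrm{Dam}(\delta)^2-\Lambda^2\|\delta\|_{L^2}^2\big\}.
$$

The supremum is over all attacks on all exact VAEs that are within one bit of optimal, meaning that $L\le F(\beta)+\beta\log2$. Like $r$-robustness, fragility counts sampling noise as well as the effect of the perturbation.

**Theorem 4.** *For every data distribution with a finite second moment and every $\beta>0$,*

$$
\Psi(\beta)\le80\big(D(4\beta)-D(\beta/4)+\beta\big),\qquad
\sup_{\beta\le t\le2\beta}\Psi(t)\ge\frac{D(2\beta)-D(\beta)}{170\Lambda}-3\Lambda\beta .
$$

The proof is in Appendix D. For the lower bound, we mix the optimal priors at two nearby parameters and let the adversary push the reconstruction toward one of them.

Let $k=\sup_{t>0}\big(I(t)-I(2t)\big)$ be the most information that the optimal code loses when the parameter doubles. This is a notion of dimension: for Gaussian data it is $\frac12\log2$ times the rank of the covariance. Theorem 4 and (2), with $\Lambda=6$, give universal constants $C_1,C_2>0$ such that

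$$
C_1(1+k)\le1+\sup_{\beta>0}\frac{\Psi(\beta)}{\beta}\le C_2(1+k).
$$

The rate-distortion curve therefore determines the worst fragility over $\beta$, up to constants.

## 6 Conclusion

Values of the ELBO can certify the robustness of a VAE, provided that they span more than a factor of four in $\beta$. On the window $[\beta/\kappa,\kappa\beta]$, the best margin slope that they can certify is $\frac12-\frac1\kappa$.

Our results are theoretical and assume a Gaussian likelihood of fixed variance. They cover most inputs, whereas Lipschitz certificates cover all inputs. For amortized encoders they need control of the amortization gap at attacked inputs, which ordinary training does not provide. We have not determined the optimal slope for windows that are not centered.

# Appendix

## A Agreement of Nearly Optimal VAEs

**Proof of (3).** We have $H\ge0$ because $L\ge F(\beta)$ and $F$ is concave. Put $\theta=(b-\beta)/(b-a)$. Since $I(b)\le I(a)$,

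$$
\begin{aligned}
F(\beta)&\le D(b)+\beta I(b)=\theta\big(D(b)+aI(b)\big)+(1-\theta)F(b)\\
&\le\theta F(a)+(1-\theta)F(b)+\theta\big(D(b)-D(a)\big).
\end{aligned}
$$

This gives the upper bound. ∎

The next lemma is the core of the paper. It plays two familiar operations against each other. Averaging two descriptions is standard in multiple description coding (Ozarow, 1980), and a similar resampling step appears in Blau and Michaeli (2019, proof of Theorem 2).

**Lemma 1.** *Let $Y,Y'$ be codes that are independent given $X$, with $\mathbb E[X\mid Y]=Y$. Put $G_t=L_t(Y)-F(t)$. For all $0<a<\beta<b$,*

$$
\Big(1-\frac a\beta-\frac\beta b\Big)\|Y'-Y\|_{L^2}^2\le L_\beta(Y')-L_\beta(Y)+\frac\beta aG_a+\frac\beta bG_b .
$$

*Proof.* Write $D_0,D_1$ for the distortions of $Y,Y'$, and $I_0,I_1$ for their mutual informations with $X$. Put $\Delta=\|Y'-Y\|_{L^2}$ and $J=I(Y;Y')$. Conditional independence gives $I_1=I(X,Y;Y')=J+I(X;Y'\mid Y)$. Hence

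$$
I(X;Y,Y')=I_0+I_1-J.
$$

*Averaging.* Let $\chi=a/\beta$. The code $(1-\chi)Y+\chi Y'$ has distortion $(1-\chi)D_0+\chi D_1-\chi(1-\chi)\Delta^2$ and information at most $I_0+I_1-J$. Therefore

$$
F(a)\le L_a(Y)+\chi\big[D_1-D_0-(1-\chi)\Delta^2+\beta(I_1-J)\big],
$$

which rearranges to

$$
\Big(1-\frac a\beta\Big)\Delta^2\le\frac\beta aG_a+D_1-D_0+\beta(I_1-J). \tag{6}
$$

*Resampling.* Draw $Y''$ from the conditional law of $Y'$ given $Y$, independently of $X$ given $Y$. Then $(Y,Y'')$ has the law of $(Y,Y')$, and $\mathbb E[X-Y\mid Y,Y'']=0$. So $Y''$ has distortion $D_0+\Delta^2$. By data processing, $I(X;Y'')\le J$. Thus

$$
F(b)\le D_0+\Delta^2+bJ, \tag{7}
$$

which rearranges to

$$
-\frac\beta b\Delta^2\le\frac\beta bG_b+\beta(J-I_0).
$$

Adding this to (6) cancels $J$ and proves the lemma. ∎

**Proof of Proposition 1.** Put $\hat Y=\mathbb E[X\mid Y]$. Then $\mathbb E[X\mid\hat Y]=\hat Y$, and orthogonality and data processing give

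$$
L_\beta(\hat Y)\le L-\|Y-\hat Y\|_{L^2}^2 .
$$

Let $a=\beta/\kappa$, $b=\kappa\beta$ and $G_t=L_t(\hat Y)-F(t)\ge0$. Since $\beta=(\kappa a+b)/(\kappa+1)$ and $L_t(\hat Y)$ is affine in $t$,

$$
\hat H:=\frac{\kappa G_a+G_b}{\kappa+1}=H-\big(L-L_\beta(\hat Y)\big).
$$

It follows that $0\le\hat H\le H$ and $\|Y-\hat Y\|_{L^2}^2\le H$. Lemma 1, applied to $\hat Y$ and $Y'$, gives

$$
\begin{aligned}
2\lambda_\kappa\|Y'-\hat Y\|_{L^2}^2&\le L'-L_\beta(\hat Y)+\kappa G_a+G_b/\kappa\\
&\le L'-L+(H-\hat H)+(\kappa+1)\hat H\\
&\le L'-L+(\kappa+1)H .
\end{aligned}
$$

The triangle inequality now gives (4). ∎

## B Damage and Margin

Write $m_q=\mathbb E_q\,g(z)$. Expanding the square shows that, whenever the loss is finite,

$$
\ell_\beta(x+\delta,q)=\ell_\beta(x,q)+2\langle\delta,x-m_q\rangle+\|\delta\|^2. \tag{8}
$$

**Lemma 2.** *Let $\delta$ be an attack of size $\varepsilon$, and let $q'_x$ be an encoder satisfying*

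$$
\ell_\beta(x+\delta(x),q'_x)\le\ell_\beta(x+\delta(x),q_x)+e(x),
$$

*where $e\ge0$ and $\mathbb E\,e(X)\le\gamma$. Let $Y,Y'$ be the reconstructions from $q_X,q'_X$, drawn independently given $X$. Then $\|Y'-Y\|_{L^2}\le\varepsilon/\lambda_\kappa+B$, with $B$ as in Theorem 1.*

*Proof.* The VAE $(p,g,q')$ has finite loss $L'$, by two uses of $\ell_\beta(x',q)\le2\ell_\beta(x,q)+2\|x-x'\|^2$. Put $\Delta=\|Y'-Y\|_{L^2}$. By (8) and the hypothesis,

$$
L'-L\le\gamma+2\,\mathbb E\langle\delta(X),Y'-Y\rangle\le\gamma+2\varepsilon\Delta .
$$

Put $y=(\Delta-\sqrt H)_+$. Since $(\kappa+1)H+\gamma=\lambda_\kappa B^2/2$, inequality (4) gives

$$
y\Big(y-\frac{\varepsilon}{\lambda_\kappa}\Big)\le\frac{\varepsilon}{\lambda_\kappa}\sqrt H+\frac{B^2}4 .
$$

If $y>\varepsilon/\lambda_\kappa+\sqrt H+B/2$, the left side would exceed $(\varepsilon/\lambda_\kappa+B/2)(\sqrt H+B/2)$, which is at least the right side. Hence

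$$
\Delta\le\varepsilon/\lambda_\kappa+2\sqrt H+B/2.
$$

Finally, $8\lambda_\kappa=4-8/\kappa\le\kappa+1$, so $2\sqrt H\le B/2$. ∎

**Proof of Theorem 1.** Since $q_x\in\mathcal Q$, Lemma 2 applies with $q'_x=q_{x+\delta(x)}$ and $e(x)=\Gamma(x+\delta(x))$. This proves the first claim.

Let $S$ be the set of inputs in the second claim. Outside $S$, replace $\delta$ and $e$ by zero and $q'_x$ by $q_x$. Lemma 2 still applies, and gives

$$
r\sqrt{\mathbb P(S)/2}\le\varepsilon\sqrt{\mathbb P(S)}/\lambda_\kappa+B.
$$

Rearranging completes the proof. ∎

**Proof of Theorem 2.** Let $m(x)=m_{q_x}$ and $V(x)=\mathbb E_{q_x}\|g(z)-m(x)\|^2$. Call a pair $(\delta,\tau)\in\mathbb Q^d\times\mathbb Q_{\ge0}$ *admissible at $x$* if

$$
q_{x+\delta}\big(\|g(z)-m(x)\|\ge\tau\big)>\tfrac13 .
$$

The pair $(0,0)$ is always admissible. Let $\rho_1(x)^2$ be the supremum of $\tau^2-\|\delta\|^2/\lambda^2$ over admissible pairs, and set $\rho=\rho_1+\sqrt{2V}$.

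*The moment bound.* Enumerate all rational pairs, starting with $(0,0)$. Among the first $n$, let $(\delta_n(x),\tau_n(x))$ be the first admissible pair that maximizes $\tau^2-\|\delta\|^2/\lambda^2$. This function of $x$ is measurable and takes finitely many values.

Let $q'_x$ be $q_{x+\delta_n(x)}$ conditioned on $\|g(z)-m(x)\|\ge\tau_n(x)$. Its divergence from $q_{x+\delta_n(x)}$ is at most $\log3$. By (1), Lemma 2 applies with $\gamma=\beta\log3$. Conditional independence, that lemma and Cauchy–Schwarz give

$$
\mathbb E\tau_n^2+\mathbb EV\le\|Y'-Y\|_{L^2}^2\le\Big(\frac{\|\delta_n\|_{L^2}}{\lambda_\kappa}+B\Big)^2\le\frac{\|\delta_n\|_{L^2}^2}{\lambda^2}+\frac{B^2}{1-\lambda^2/\lambda_\kappa^2}.
$$

By monotone convergence, $\mathbb E\rho_1^2+\mathbb EV\le B^2/(1-\lambda^2/\lambda_\kappa^2)$. Since $\rho^2\le3(\rho_1^2+V)$, the stated bound on $\mathbb E\rho^2$ follows.

*The margin.* Fix $x$. Under $q_x$, the event $\|g(z)-m(x)\|\le\sqrt{2V(x)}$ has probability at least $\frac12$. For $r'>r_0(x)$, the event $\|g(z)-c(x)\|\le r'$ has probability greater than $\frac12$. These events intersect, so

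$$
\|c(x)-m(x)\|\le r_0(x)+\sqrt{2V(x)}. \tag{9}
$$

We may assume that $r>\|c(x)-m(x)\|$, since otherwise the claim is trivial by (9). Suppose that $\delta$ satisfies $q_{x+\delta}(\|g(z)-c(x)\|\le r)\le\frac12$. For every rational $\tau$ with $0\le\tau\le r-\|c(x)-m(x)\|$, we then have $q_{x+\delta}(\|g(z)-m(x)\|\ge\tau)\ge\frac12$.

The tempered posterior probability of a fixed event is continuous in the input, by dominated convergence. So $(\delta',\tau)$ is admissible for all rational $\delta'$ close enough to $\delta$. Taking limits gives

$$
r-\|c(x)-m(x)\|\le\rho_1(x)+\|\delta\|/\lambda.
$$

Together with (9), this yields $\|\delta\|\ge\lambda(r-r_0(x)-\rho(x))$. ∎

**Proof of Proposition 2.** Hold a VAE's prior, decoder and encoder fixed. Let $H_t$ be its loss at parameter $t$ minus the value at $t$ of the chord of $F$ on $[a,b]$. This function is affine and is nonnegative at $a$ and $b$. Hence, for $t\in[a,b]$,

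$$
H_t\le\max(H_a,H_b)\le MH_\beta=MH.
$$

Define $H'_t$ in the same way for a second VAE, and apply Proposition 1 at $t=\sqrt{ab}$. The right side of (4) is then

$$
H'_t+\kappa H_t\le M(H'_\beta+\kappa H_\beta)=M\big(L'-L+(\kappa+1)H\big).
$$

Dividing by $M\ge1$ shows that (4) holds at $\beta$ with $\lambda_\kappa/M$ and $MH$ in place of $\lambda_\kappa$ and $H$. The proofs above use the window only through (4) and the inequality $8\lambda_\kappa\le\kappa+1$, and both survive this substitution. ∎

## C Tightness

**Proof of Theorem 3.** Choose $\alpha$ and then $\eta$ such that

$$
\max\big(0,1-2\sqrt{a/b}\big)<\alpha<\min(1,2\lambda),\qquad\frac{(1-\alpha)^2}a<\eta<\frac4b .
$$

For a large integer $n$, put $\pi_n=e^{-\eta n^2}$, $d=\lceil n/\pi_n\rceil$ and $r_n=2n-1$. Let $\xi$ be symmetric, with $|\xi|=\alpha n$ with probability $\pi_n$ and $|\xi|=n$ otherwise. Let $X$ consist of $d$ independent copies of $\xi$. Define

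$$
\omega=\mathbb E\,e^{-4(n-1)|\xi|/b}\le e^{-4n(n-1)/b}+\pi_ne^{-4\alpha n(n-1)/b}.
$$

Since $\eta<4/b$, we have $n^2d\,\omega\to0$. All limits in Steps 1–4 are uniform over parameters in $[a,b]$.

*Step 1: the reconstruction points.* For $t\in[a,b]$, let $T(u)=\mathbb E[\xi\tanh(2u\xi/t)]$. Since $1-\tanh y\le2e^{-2y}$,

$$
0\le\mathbb E|\xi|-T(u)\le2n\omega\qquad\text{for }u\in[n-1,n].
$$

Also $n-n\pi_n\le\mathbb E|\xi|\le n$. So for large $n$, the continuous map $T$ sends $[n-1,n]$ into itself. It has a fixed point $u=u_t$, and

$$
0\le\mathbb E|\xi|-u_t\le2n\omega,\qquad u_t=n-o(1). \tag{10}
$$

*Step 2: a dual certificate.* We check the optimality condition of Csiszár (1974), whose sufficiency we prove directly in Step 3. Put

$$
\phi(y)=e^{-y^2/t},\qquad \zeta(x)=\frac{\phi(x-u)+\phi(x+u)}2,\qquad h(y)=\mathbb E\,\frac{\phi(\xi-y)}{\zeta(\xi)}.
$$

We claim that $h\le1$, with equality only at $\pm u$.

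The function $h$ is even. Since $\phi(x-u)/\zeta(x)=1+\tanh(2ux/t)$, symmetry gives $h(u)=1$ and $h'(u)=\frac2t(T(u)-u)=0$. Write

$$
h(y)=w_1\big[\phi(y-n)+\phi(y+n)\big]+w_2\big[\phi(y-\alpha n)+\phi(y+\alpha n)\big].
$$

By (10) and the choice of $\eta$,

$$
w_1=\frac{1-\pi_n}{2\zeta(n)}\to1,\qquad w_2=\frac{\pi_n}{2\zeta(\alpha n)}\le\pi_ne^{(1-\alpha)^2n^2/a}\to0.
$$

So on $[0,\infty)$, the difference $h(y)-\phi(y-n)$ and its first two derivatives tend to zero uniformly.

On the interval $|y-n|\le\sqrt a/2$ we have $\phi''(y-n)\le-e^{-1/4}/b$. Thus $h$ is eventually strictly concave there, with its unique maximum at $u$. On the rest of $[0,\infty)$ we have $h\le e^{-a/(4b)}+o(1)<1$. This proves the claim.

*Step 3: optimality and flatness.* Put $Z_*(x)=\prod_i\zeta(x_i)$. For a code $Y$ with law $\nu$, put $Z_\nu(x)=\int e^{-\|x-y\|^2/t}\nu(dy)$. By (1),

$$
L_t(Y)\ge-t\,\mathbb E\log Z_\nu(X). \tag{11}
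$$

Independence of the coordinates gives

$$
\mathbb E\log\frac{Z_\nu(X)}{Z_*(X)}\le\mathbb E\frac{Z_\nu(X)}{Z_*(X)}-1=\int\prod_ih(y_i)\,\nu(dy)-1\le0 .
$$

The exact VAE with prior $\mathcal N(0,I_d)$ and decoder $g(z)=u_t\operatorname{sign}(z)$ has loss $-t\,\mathbb E\log Z_*(X)$. It is therefore optimal.

The same display shows that every optimal code takes values in $\{\pm u_t\}^d$. Since such a code has $\mathbb E[X\mid Y]=Y$, we get $D(t)=\mathbb E\|X\|^2-du_t^2$. By (10),

$$
D(b)-D(a)=d(u_a^2-u_b^2)\le4n^2d\,\omega\to0.
$$

*Step 4: the attack.* Take $t=\beta$. Under $q_x$, the coordinates of $g(z)$ are independent. When $x_i\neq0$, the $i$th has the sign opposite to $x_i$ with probability $1/(1+e^{4u|x_i|/\beta})$. The encoder mean has the same signs as $x$, so $c(x)=u\operatorname{sign}(x)$.

A union bound gives $\mathbb P(g(z)\ne c(X))\le d\omega\to0$. In particular, $\mathbb P(r_0(X)=0)\to1$.

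With probability at least $1-e^{-n}$, some coordinate has $|X_i|=\alpha n$. Move the first such coordinate to $-\operatorname{sign}(X_i)$, and leave inputs with no such coordinate unchanged. The perturbation has norm at most $\alpha n+1$, which is at most $\lambda r_n$ for large $n$. With probability at least $1-e^{-4u/\beta}$, the attacked reconstruction differs from $c(X)$ by $2u>r_n$ in that coordinate. This proves both claims of part 1.

*Step 5: small parameters.* Let $\tau=\min(2\alpha,1-\alpha)$, so that the four atoms of $\xi$ are at least $\tau n$ apart. For any $t>0$ and any $\nu$, summing over the support of $X$ gives

$$
\sum_xZ_\nu(x)\le\big(1+3e^{-\tau^2n^2/(4t)}\big)^d.
$$

Let $\mathrm{Ent}$ be the Shannon entropy of $X$. Apply Jensen's inequality to $\mathbb E\log(Z_\nu(X)/p_{\mathcal D}(X))$ and use (11). Together with the code $Y=X$, this gives

$$
t\,\mathrm{Ent}-3td\,e^{-\tau^2n^2/(4t)}\le F(t)\le t\,\mathrm{Ent}.
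$$

Fix $0<\beta_0<\min(a,\tau^2/(16\eta))$. Then $F(t)=t\,\mathrm{Ent}+o(1)$ on $[\beta_0/4,4\beta_0]$. An optimal VAE at $\beta_0$ therefore has chord gap $o(1)$ on this window, and (5) proves part 2. ∎

## D Fragility

**Proof of Theorem 4.** For an exact VAE, (5) gives $\mathrm{Dam}(\delta)^2\le32\|\delta\|_{L^2}^2+80H$. The upper bound follows from (3).

For the lower bound, put $\bar\Psi=\sup_{\beta\le t\le2\beta}\Psi(t)$. Fix $\beta\le t_1<t_2\le2\beta$ with $1-t_1/t_2\le1/(16\Lambda)$, and put $W=D(t_2)-D(t_1)$. Let $Y_1,Y_2$ be the chosen optimal codes at $t_1,t_2$, drawn independently given $X$. Write $\nu_i$ for their laws, $q^i_x$ for their conditional laws, and $m_i(x)$ for their conditional means.

*Step 1: a rise in distortion separates the codes.* The resampling bound (7), taken at parameter $t_2$, and the inequality $I(Y_1;Y_2)\le I(t_2)$ give

$$
F(t_2)\le D(t_1)+\|Y_1-Y_2\|_{L^2}^2+t_2I(t_2).
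$$

Hence $W\le\|Y_1-Y_2\|_{L^2}^2$. Each $Y_i$ is the reconstruction of an optimal exact VAE, so the zero attack gives $2\|Y_i-m_i(X)\|_{L^2}^2\le\bar\Psi$. By conditional independence,

$$
W\le\bar\Psi+\|m_1-m_2\|_{L^2}^2. \tag{12}
$$

*Step 2: a VAE containing both codes.* Consider the exact VAE at parameter $t_1$ with prior $\nu=(\nu_1+\nu_2)/2$ and the identity as decoder. Write $q_x$ for its encoder and $m(x)$ for its mean reconstruction. Since $\mathrm{KL}(q_x^i\|\nu)\le\mathrm{KL}(q^i_x\|\nu_i)+\log2$, its loss lies between $F(t_1)$ and $F(t_1)+t_1\log2$. It is therefore among the models that define $\Psi(t_1)$.

Put $K_i(x)=\ell_{t_1}(x,q^i_x)-\ell_{t_1}(x,q_x)$. The same bound on the divergence, together with (2), gives

$$
\mathbb EK_1\le t_1\log2,\qquad\mathbb EK_2\le(1-t_1/t_2)W+t_1\log2. \tag{13}
$$

*Step 3: attacking toward either code.* Fix $i$. Put $v(x)=m_i(x)-m(x)$, $\delta=v/(2\Lambda)$ and $\tilde m(x)=m(x+\delta(x))$. Exactness gives

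$$
\ell_{t_1}(x+\delta,q_{x+\delta})\le\ell_{t_1}(x+\delta,q^i_x),\qquad\ell_{t_1}(x,q_x)\le\ell_{t_1}(x,q_{x+\delta}).
$$

Combining these with (8),

$$
K_i\ge2\langle\delta,m_i-\tilde m\rangle=\frac{\|v\|^2-\langle v,\tilde m-m\rangle}{\Lambda}\ge\frac{\|v\|^2-\|\tilde m-m\|^2}{2\Lambda}.
$$

By Jensen's inequality and the definition of $\Psi$,

$$
\|\tilde m-m\|_{L^2}^2\le\mathrm{Dam}(\delta)^2\le\bar\Psi+\tfrac14\|v\|_{L^2}^2.
$$

Therefore $\|m_i-m\|_{L^2}^2\le\frac43(\bar\Psi+2\Lambda\,\mathbb EK_i)$.

*Step 4: summation.* Insert these two bounds into (12), using $\|m_1-m_2\|^2\le2\|m_1-m\|^2+2\|m_2-m\|^2$. By (13),

$$
W\le\frac{19}3\bar\Psi+\frac{16}3\Lambda\,\mathbb E(K_1+K_2)\le\frac{19}3\bar\Psi+\frac W3+\frac{64\log2}3\Lambda\beta .
$$

Thus $W\le10(\bar\Psi+3\Lambda\beta)$. Divide $[\beta,2\beta]$ into $\lceil16\Lambda\rceil\le17\Lambda$ equal intervals, each of which satisfies the condition on $t_1/t_2$. Summing over them gives

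$$
D(2\beta)-D(\beta)\le170\Lambda\big(\bar\Psi+3\Lambda\beta\big),
$$

which is the lower bound. ∎
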